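# A SHORT PROOF OF THE HIGHER ORDER OPTIMALITY CONDITIONS ON NON-ARCHIMEDEAN FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shamseddine and Zeidan proved that, for derivate differentiable functions on certain complete non-Archimedean fields, the first nonvanishing derivative at an interior point, when there is one, decides whether that point is a local extremum. We obtain both their necessary and their sufficient conditions from one factorization of the increment of the function, with no remainder estimate and no valuation. The proof works over every ordered field. It requires only that the iterated difference quotients at the given point, which define the derivatives in this theory, extend continuously to that point.

## 1. Introduction

Let $K$ be any totally ordered field, Archimedean or not. Let $I$ be an interval of $K$ with endpoints $a<b$, each of which may or may not belong to $I$.

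**Definition 1.1 (Continuity and Local Extrema).** A function $f:I\to K$ is *continuous at* $x_0\in I$ if for each $\epsilon>0$ in $K$ there is $\delta>0$ in $K$ such that $|f(x)-f(x_0)|<\epsilon$ whenever $x\in I$ and $|x-x_0|<\delta$. It has a *local minimum* (resp. *strict local minimum*) at $x_0$ if there is $\delta>0$ in $K$ such that $f(x)\ge f(x_0)$ (resp. $f(x)>f(x_0)$) whenever $x\in I$ and $0<|x-x_0|<\delta$. Local maxima are defined by reversing the inequalities between $f(x)$ and $f(x_0)$.

We reserve the letter $\mathcal N$ for the fields considered by Shamseddine and Zeidan [5]. These are the non-Archimedean ordered extensions of $\mathbb R$ that are Cauchy complete in the order topology and have an Archimedean skeleton group. The Levi-Civita field is an example.

On such fields, the classical higher derivative test can fail when the derivatives are obtained by repeated differentiation [5, Examples 2.3 and 2.5]. The main result of [5], stated there as Theorems 4.1 and 4.2, is that the test holds for derivate differentiable functions. This notion goes back to Berz and Shamseddine; see [4] and the references in [5, Section 3]. Almeida and Torres [1] later gave higher order conditions on the hyperreals by reduction to the real case, but their notions of derivative and extremum are different.

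The proof in [5] is the only earlier proof of this result that we know. It turns Lipschitz bounds into valuation bounds on remainders (Lemmas 3.2 and 3.8 there) and derives a Taylor formula by induction (Theorem 3.13). It then uses the valuation to choose a neighborhood on which the remainder is infinitely smaller than the leading term.

In this paper, those steps are replaced by the identity
$$f(x)-f(x_0)=(x-x_0)^lF_l(x).$$
Here $l$ is the order of the first nonvanishing derivative, and $F_l$ is the function whose value at $x_0$ defines that derivative. Since $F_l$ is continuous and nonzero at $x_0$, the identity gives the sign of the increment. Section 2 contains the definitions and Section 3 the proof. No result of [5], or of any other reference, is used. The convexity results of [5] are not treated.

**Remark 1.2.** The ingredients are classical. Describing a derivative by a continuous factor of the increment is Carathéodory's idea; see Kuhn [3]. Bertram, Glöckner and Neeb [2, Section 5] iterate such factorizations to obtain Taylor expansions over topological fields. Factoring out a zero to find a sign is the usual argument for polynomials and analytic functions. Our contribution is to observe that this argument alone proves the theorems of [5], under weaker hypotheses.

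## 2. Derivate Functions

We first isolate the part of derivate differentiability that the proof needs.

**Definition 2.1 (Derivates at a Point).** Let $f:I\to K$, $x_0\in I$ and $m\ge1$, and put $F_0=f$. We say that $f$ *has $m$ derivates at* $x_0$ if there are functions $F_1,\dots,F_m:I\to K$, continuous at $x_0$, such that
$$F_{j-1}(x)-F_{j-1}(x_0)=(x-x_0)F_j(x)\qquad(x\in I,\ 1\le j\le m).\tag{2.1}$$
In that case we set
$$f^{(j)}(x_0)=j!\,F_j(x_0)\qquad(1\le j\le m).\tag{2.2}$$

Each $F_j$ is determined by $F_{j-1}$: by (2.1) away from $x_0$, and by continuity at $x_0$. As in [5, Sections 3 and 4], it is (2.2), and not repeated differentiation, that defines the derivatives in the theorems below.

The hypothesis of [5] is the following; see Definitions 3.1, 3.7 and 3.12 there. Lipschitz constants are elements of $\mathcal N$.

**Definition 2.2 (Derivate Differentiability).** Let $K=\mathcal N$. A Lipschitz function $h:I\to\mathcal N$ is *derivate differentiable* on $I$ if, for every $x\in I$, the quotient
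$$y\mapsto\frac{h(y)-h(x)}{y-x}$$
is Lipschitz on $I\setminus\{x\}$. The Lipschitz extension of this quotient to $I$ is the *derivate function* of $h$ at $x$.

Put $F_{0,x}=f$. Then $f$ is *$m$-times derivate differentiable* on $I$ if, successively for $j=1,\dots,m$ and for every $x\in I$, the function $F_{j-1,x}$ is derivate differentiable on $I$. Its derivate function at $x$ is denoted by $F_{j,x}$, and $f^{(j)}(x)=j!\,F_{j,x}(x)$.

Lipschitz functions are continuous. Taking $F_j=F_{j,x_0}$, we therefore see that **an $m$-times derivate differentiable function has $m$ derivates at every $x_0\in I$, with the same derivatives.**

**Remark 2.3.** For completeness, we check that the extension named in Definition 2.2 exists. Let $q$ have Lipschitz constant $M$ on $I\setminus\{x\}$. Choose $z\in I\setminus\{x\}$ and a positive infinitesimal $d$. Since the skeleton group is Archimedean, $d^n\to0$, so the points $x_n=x+d^n(z-x)$ of $I\setminus\{x\}$ tend to $x$. The sequence $q(x_n)$ is then Cauchy and has a limit $c\in\mathcal N$. Letting $n\to\infty$ in $|q(y)-q(x_n)|\le M|y-x_n|$ gives $|q(y)-c|\le M|y-x|$. Thus $q(x)=c$ defines a Lipschitz extension, which is unique by continuity. This remark only justifies the wording of Definition 2.2.

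## 3. Higher Order Optimization

In the next three statements, $K$ is an arbitrary ordered field.

**Lemma 3.1 (Sign of the Increment).** *Let $f:I\to K$ have $l\ge1$ derivates at $x_0\in I$, with $f^{(j)}(x_0)=0$ for $1\le j<l$ and $f^{(l)}(x_0)\ne0$. Then there is $\delta>0$ in $K$ such that*
$$\operatorname{sgn}\bigl(f(x)-f(x_0)\bigr)=\operatorname{sgn}\bigl(f^{(l)}(x_0)(x-x_0)^l\bigr)\qquad(x\in I,\ |x-x_0|<\delta).\tag{3.1}$$

*Proof.* For $1\le j<l$ we have $F_j(x_0)=0$, so (2.1) gives $F_j(x)=(x-x_0)F_{j+1}(x)$. Hence, for all $x\in I$,
$$f(x)-f(x_0)=(x-x_0)F_1(x)=\dots=(x-x_0)^lF_l(x).\tag{3.2}$$
Since $F_l$ is continuous and nonzero at $x_0$, there is $\delta>0$ such that $|F_l(x)-F_l(x_0)|<|F_l(x_0)|$ for $x\in I$ with $|x-x_0|<\delta$. For these $x$, the factor $F_l(x)$ has the sign of $F_l(x_0)=f^{(l)}(x_0)/l!$. ∎

**Theorem 3.2 (Necessary Conditions).** *Let $f:I\to K$ have $m$ derivates and a local extremum at $x_0\in(a,b)$. Suppose that the first nonvanishing derivative at $x_0$ has order $l\le m$. Then $l$ is even, and $f^{(l)}(x_0)$ is positive at a minimum and negative at a maximum.*

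*Proof.* If $l$ were odd, (3.1) would give $f(x)-f(x_0)$ opposite nonzero signs on the two sides of $x_0$, arbitrarily close to $x_0$. So $l$ is even. By (3.1), $f(x)-f(x_0)$ then has the sign of $f^{(l)}(x_0)$ for all $x\ne x_0$ near $x_0$. This sign cannot be negative at a minimum or positive at a maximum. ∎

**Theorem 3.3 (Sufficient Conditions).** *Let $k\ge1$, and let $f:I\to K$ have $2k$ derivates at $x_0\in(a,b)$, with $f^{(j)}(x_0)=0$ for $1\le j<2k$. If $f^{(2k)}(x_0)>0$ (resp. $<0$), then $f$ has a strict local minimum (resp. maximum) at $x_0$.*

*Proof.* Apply (3.1) with $l=2k$, noting that $(x-x_0)^{2k}>0$ for $x\ne x_0$. ∎

Taking $K=\mathcal N$ and $f$ derivate differentiable $m$ times (resp. $2k$ times) on $I$, we obtain Theorems 4.1 and 4.2 of [5] in full. The rest of this section compares the two treatments and is not needed for the proof.

**Remark 3.4.** Identity (3.2) is what the expansion of $f$ by successive substitution becomes when its intermediate terms vanish. The Taylor formula of [5] goes further and splits the last factor as
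$$F_l(x)=F_l(x_0)+r_l(x_0,x)(x-x_0).$$
The two resulting terms are then compared by means of the valuation. Keeping $F_l$ whole removes both the remainder $r_l$ and the need to bound it. This is why continuity at one point can replace the Lipschitz conditions.

**Remark 3.5.** If $F_l$ does have a Lipschitz constant $M>0$, the proof of Lemma 3.1 works with
$$\delta=\frac{|f^{(l)}(x_0)|}{l!\,M}.$$
The radius chosen in [5] is infinitely smaller than this one. No larger radius depending only on $l$, $M$ and $f^{(l)}(x_0)$ is possible. Indeed, let $c\neq0$ and $f(x)=x^l(c-Mx)$, on an open interval containing $x_0=0$ and $c/M$. Then $F_l(x)=c-Mx$ and $\delta=|c|/M$. Since $f(c/M)=f(0)$, the equality in (3.1) fails at $x=c/M$.

Finally, our hypothesis is strictly weaker than that of [5], even on $\mathcal N$ and even if the interval is allowed to shrink.

**Example 3.6.** Let $d\in\mathcal N$ be a positive infinitesimal, and let $\chi$ be the indicator function of $\{d^n:n\ge1\}$. Define $f(x)=x^2+x^3\chi(x)$ on $(-1,1)$. This function is discontinuous at every $d^n$, so it is not derivate differentiable on any open interval containing $0$. However,
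$$F_1(x)=x+x^2\chi(x)\quad\text{and}\quad F_2(x)=1+x\chi(x)$$
are continuous at $0$ and satisfy (2.1) with $x_0=0$. Thus $f^{(1)}(0)=0$ and $f^{(2)}(0)=2$, and Theorem 3.3 gives a strict local minimum at $0$.
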